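\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}[thm]{Assumption}
\newcommand\norm[1]{\lVert#1\rVert}
\title{A simple linear-time algorithm for generalized\\ trust region subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang and Li proved that, under a regularity condition, the generalized trust region subproblem (GTRS) can be solved approximately in time linear in the number of nonzero entries of the input. We give a short and self-contained proof of their theorem, with a better runtime. The algorithm is a single bisection over the weight in a combination of the objective and the constraint. Each step runs unconstrained gradient descent from a random point, whether or not the combination is convex, and the output lies on the line through the two points kept by the bisection. The proof uses no S-lemma, semidefinite relaxation or eigenvalue oracle, and the algorithm never searches for a positive definite combination of the two matrices.
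\end{abstract}

\noindent\textbf{Key words.} generalized trust region subproblem, linear time complexity, bisection, gradient descent

\smallskip
\noindent\textbf{AMS subject classifications.} 90C20, 90C26, 68W20, 68W25

\section{Introduction}
This paper concerns the generalized trust region subproblem
\begin{eqnarray*}
{\rm(GTRS)}\qquad&\min&f(x):=x^TAx+2a^Tx\\
&{\rm s.t.}&h(x):=x^TBx+2b^Tx+d\le0,
\end{eqnarray*}
whose data are symmetric, possibly indefinite, matrices $A,B\in\mathbb R^{n\times n}$, vectors $a,b\in\mathbb R^n$ and a scalar $d$.

The case $h(x)=\norm x^2-1$ is the trust region subproblem (TRS). Hazan and Koren \cite{HK} showed that the TRS can be solved approximately in linear time, that is, in time proportional to the number of nonzero entries, up to a logarithmic factor and factors depending on the accuracy and the conditioning. They solve a semidefinite programming (SDP) relaxation with the Lanczos method \cite{KW}. Wang and Xia \cite{WX} and Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan \cite{HNK} instead applied accelerated gradient methods to a convex reformulation, and Carmon and Duchi \cite{CD} obtained similar rates for Krylov subspace methods.

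For the GTRS, Mor\'e \cite{More} extended the multiplier search of Mor\'e and Sorensen \cite{MS}. The first linear-time algorithm is due to Jiang and Li \cite{JL}. They compute a positive definite combination of $A$ and $B$, use it to bound the optimal value and solution, and then bisect on the objective value, calling the SDP solver of \cite{HK} at each step. Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK} gave a conceptually simpler algorithm, the simplest that we know of. It approximates two generalized eigenvalues, solves a convex minimax reformulation, and rounds with an approximate eigenvector. Wang, Lu and K{\i}l{\i}n\c{c}-Karzan \cite{WLK} developed this approach to obtain linear convergence on regular instances.

In this paper, we reprove the main theorem of \cite{JL} from first principles. The works above spend much of their effort on certifying infeasibility or on locating the weights for which a combination of $f$ and $h$ is convex. We show that neither task is necessary.

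The idea is as follows. Let $c$ exceed the optimal value by $\epsilon$, and consider
\begin{equation}\label{eq:qt}
q_t(x)=(1-t)\bigl(f(x)-c\bigr)+t\,h(x),\qquad 0\le t\le1.
\end{equation}
All these functions are negative at a strictly feasible, nearly optimal point. For any $t$, gradient descent from a random start therefore finds a point where $q_t$ is negative. Nonconvexity only helps here, and the unknown constant $c$ does not affect the gradient. Bisection on $t$, steered by the sign of $h$, then yields an infeasible point and a feasible point at which the same $q_t$ is nonpositive. The line through them contains a point with $h=0$ and $f\le c$.

Section 2 states the assumption and shows that the strictly feasible point exists. Section 3 treats gradient descent and the final step on the line. Section 4 proves the main theorem and compares the proof with earlier ones, and Section 5 concludes.

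\smallskip
\textbf{Notations.} We write $v^*$ for the optimal value of (GTRS), $\norm{\cdot}$ for the Euclidean norm and $\norm{\cdot}_2$ for the operator norm. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. The number $N\ge n$ bounds the total number of nonzero entries of $A$ and $B$. Inside $O(\cdot)$, $\log$ stands for $\max\{1,\ln\}$. As in \cite{HK,JL}, runtime counts operations in exact real arithmetic, including square roots and random draws.

\section{Preliminary}
We work throughout under the assumption of \cite{JL}, omitting its requirements $\rho_A\le3\norm A_2$ and $\rho_B\le3\norm B_2$, which we do not need.

\begin{asmp}\label{asmp}
Numbers $\rho_A\ge\norm A_2$, $\rho_B\ge\norm B_2$ and $\xi>0$ are given such that $\lambda_{\min}(B)\le-\xi$ and $\mu A+(1-\mu)B\succeq\xi I$ for some (unknown) $\mu\in(0,1]$.
\end{asmp}

Put
\[
\phi=\rho_A+\rho_B+\norm a+\norm b+|d|+1,\qquad \tilde\xi=\min\{\xi,1\},\qquad \kappa=\phi/\xi\ge1.
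\]
The main theorem of \cite{JL} states that, with probability at least $1-\delta$, a feasible $\tilde x$ with $f(\tilde x)\le v^*+\epsilon$ can be found in time
\begin{equation}\label{eq:JL}
O\left(\frac{N\phi^3}{\sqrt{\epsilon\tilde\xi^5}}\log\left(\frac n\delta\log\frac{\phi}{\epsilon\tilde\xi}\right)\log^2\frac{\phi}{\epsilon\tilde\xi}\right).
\end{equation}
The iterated logarithm in this formula presupposes $\epsilon<\phi/\tilde\xi$.

Since $2\norm x\le1+\norm x^2$, we have
\begin{equation}\label{eq:growth}
|f(x)|+|h(x)|\le\phi\,(1+\norm x^2)\qquad\text{for all }x.
\end{equation}
The regularity condition enters our proof through the next lemma, whose point $y$ is never computed. The norm bound follows the idea of \cite[Section 3.3]{JL}. Moving in a direction along which $f+\gamma h$ is affine is a device also used in \cite[Lemma 3]{WK}.

\begin{lem}\label{lem:y}
We have $|v^*|\le10\kappa^2\phi$. Moreover, for every $\sigma\in(0,\xi]$ there is a point $y$ with
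\[
\norm y\le3\kappa,\qquad h(y)\le-\sigma,\qquad f(y)\le v^*+\kappa\sigma.
\]
\end{lem}
\begin{proof}
Take a unit vector $e$ with $e^TBe\le-\xi$, and let $\gamma=-e^TAe/e^TBe\le\kappa$. On a line parallel to $e$, the function $f+\gamma h$ is affine, while $h\to-\infty$ in both directions. Given any $x$ and any $s\ge0$, move from $x$ along $\pm e$, in a direction in which $f+\gamma h$ does not increase, until $h$ has dropped by $s$. We reach a point $x'$ with
\begin{equation}\label{eq:move}
h(x')=h(x)-s,\qquad f(x')\le f(x)+\kappa s.
\end{equation}

Let $S=\{x:h(x)\le0,\ f(x)\le\kappa\phi\}$. Every $x\in S$ satisfies
\[
\xi\norm x^2-2\phi\norm x-\phi\le\mu f(x)+(1-\mu)h(x)\le\kappa\phi,
\]
so $(\norm x-\kappa)^2\le2\kappa^2+\kappa$ and $\norm x\le3\kappa$. With $x=0$ and $s=|d|$, \eqref{eq:move} gives a feasible point with $f\le\kappa|d|$. Thus $v^*\le\kappa|d|$, and $S$ is a nonempty compact set containing an optimal solution $x^*$. The bound on $|v^*|$ follows from \eqref{eq:growth}. Finally, let $y$ be given by \eqref{eq:move} with $x=x^*$ and $s=\sigma$. As $\sigma\le\xi\le\rho_B$, we have $f(y)\le\kappa(|d|+\sigma)\le\kappa\phi$. Hence $y\in S$ and $\norm y\le3\kappa$.
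\end{proof}

\section{Subroutines}
The main algorithm calls two subroutines.

\subsection{Gradient descent on an indefinite quadratic}
Algorithm \ref{alg:descent} finds a point at which a quadratic is almost as small as anywhere in a given ball. The point is allowed to lie outside the ball, and this is why unconstrained gradient descent suffices.

The ingredients are classical. Step sizes taken from the roots of Chebyshev polynomials appear in Young \cite{Young}, the polynomial below is familiar from the convex case (see \cite{Nem}), and the random start plays the same role as in \cite{KW}. Carmon and Duchi \cite[Corollary 2]{CD} obtain the same rate by solving a TRS in a random Krylov subspace; their proof invokes the convergence theorems for the accelerated gradient and Lanczos methods. We use only the identity
\begin{equation}\label{eq:sine}
\prod_{j=1}^k\left(1-\frac{\sin^2\theta}{\sin^2\frac{j\pi}{2k+1}}\right)=\frac{\sin((2k+1)\theta)}{(2k+1)\sin\theta}.
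\end{equation}
To see it, write the right side as $(1+2\sum_{j=1}^k\cos2j\theta)/(2k+1)$. Both sides are then polynomials of degree $k$ in $\sin^2\theta$, with the same $k$ roots and the value $1$ at $0$.

\begin{algorithm}[!ht]
\caption{Find a point where a quadratic is small}\label{alg:descent}
\begin{algorithmic}[1]
\Require $q(x)=x^TMx+2p^Tx+r$, where $M$ is symmetric with $O(N)$ nonzero entries and $\norm M_2\le L$; $L,R,\alpha>0$ and $0<\delta<1$
\Function{Descent}{$q,L,R,\alpha,\delta$}
\State let $m=\lceil\log_2(3n^2/\delta)\rceil$ and $k=m\lceil5R\sqrt{L/\alpha}\,\rceil$
\State draw $x_0$ uniformly from the cube $[-R/\sqrt n,R/\sqrt n]^n$
\For{$j=1:k$}
\State $x_j=x_{j-1}-(Mx_{j-1}+p)/\lambda_j$, where $\lambda_j=L\sin^2\frac{j\pi}{2k+1}$
\EndFor
\State\Return $x_k$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:descent}
With probability at least $1-\delta$, the output of Algorithm \ref{alg:descent} satisfies
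\[
q(x_k)\le\min_{\norm y\le R}q(y)+\alpha.
\]
The runtime is $O\bigl(N(1+R\sqrt{L/\alpha})\log(n/\delta)\bigr)$.
\end{thm}
\begin{proof}
\textit{Runtime:}\quad There are $k$ steps, each of cost $O(N)$.\footnote{No sines need be evaluated. By \eqref{eq:sine} and $\sin((2j+3)\theta)+\sin((2j-1)\theta)=2\cos2\theta\,\sin((2j+1)\theta)$, we have $x_k=z_k$, where $z_{-1}=z_0=x_0$ and $(2j+3)z_{j+1}=(4j+2)\bigl(z_j-\frac2L(Mz_j+p)\bigr)-(2j-1)z_{j-1}$.}

\textit{Correctness:}\quad Let $y$ attain the minimum, so that $\norm{x_0-y}\le2R$. Fix an orthonormal eigenbasis of $M$. For a vector $e$ of this basis with eigenvalue $\lambda$, put
\[
w=e^T(x_0-y),\qquad s=e^Tx_0+e^Tp/\lambda,\qquad P=\prod_{j=1}^k(1-\lambda/\lambda_j),
\]
where $s$ is defined only for $\lambda\ne0$. Up to a constant, this direction contributes $\lambda(e^Tx+e^Tp/\lambda)^2$ to $q(x)$, and step $j$ multiplies $e^Tx+e^Tp/\lambda$ by $1-\lambda/\lambda_j$. Its contribution to $q(x_k)-q(y)$ is therefore
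\[
\Delta=\lambda\bigl(P^2s^2-(s-w)^2\bigr).
\]
We claim that $\Delta\le2\lambda_mw^2$ with probability at least $1-\delta/n$. Note that $0<\lambda_1<\dots<\lambda_k$.

\emph{Case 1: $\lambda\ge\lambda_1$.} Writing $\lambda=L\sin^2\theta$ in \eqref{eq:sine} and using $\sin\frac\pi{2k+1}\ge\frac2{2k+1}$, we get $\lambda P^2\le L/(2k+1)^2\le\lambda_1/4$. In particular $P^2\le1/4$. Now $s^2\le2(s-w)^2+2w^2$ gives
\[
\Delta\le2\lambda P^2w^2\le\lambda_1w^2/2.
\]

\emph{Case 2: $-\lambda_m\le\lambda<\lambda_1$.} The factors of $P$ all lie in $(0,1)$ if $\lambda>0$, and all exceed $1$ if $\lambda<0$. Either way $\lambda P^2\le\lambda(1-\lambda/\lambda_1)$, so
\[
\Delta\le-(\lambda s)^2/\lambda_1+2(\lambda s)w-\lambda w^2\le(\lambda_1-\lambda)w^2\le2\lambda_mw^2.
\]
The bound extends to $\lambda=0$ by continuity, since for fixed $e^Tx_0$, $e^Ty$ and $e^Tp$ the contribution is a polynomial in $\lambda$.

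\emph{Case 3: $\lambda<-\lambda_m$.} The first $m$ factors of $P$ exceed $2$ and the others exceed $1$, so $P-1\ge2^m-1\ge2n^2/\delta$. Some entry of $e$ has modulus at least $1/\sqrt n$. Conditionally on the other entries of $x_0$, the variable $s$ is thus uniform on an interval of length at least $2R/n$. Hence $|s|\ge R\delta/n^2$ with probability at least $1-\delta/n$. In that event $P|s|\ge|s|+2R\ge|s-w|$, and $\Delta\le0$.

This proves the claim. Summing over the basis, with probability at least $1-\delta$ we have
\[
q(x_k)-q(y)\le2\lambda_m\norm{x_0-y}^2\le8LR^2\Bigl(\frac{m\pi}{2k}\Bigr)^2\le\frac{2\pi^2}{25}\,\alpha\le\alpha.\qedhere
\]
\end{proof}

\subsection{Rounding on a line}
Suppose that $h(x)>0\ge h(x')$. Then $h$ has one or two zeros on the line through $x$ and $x'$. Let $\textsc{Round}(x,x')$ be one of these zeros with the least value of $f$. It is found in time $O(N)$ by solving a scalar equation of degree at most two. The next lemma is an affine form of the two-dimensional argument behind the results of Dines \cite{Dines}, Yuan \cite{Yuan} and Sturm and Zhang \cite{SZ}.

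\begin{lem}\label{lem:round}
Let $h(x)>0\ge h(x')$ and $\gamma,c\in\mathbb R$. If $g=f+\gamma h$ is at most $c$ at both $x$ and $x'$, then $f(\textup{\textsc{Round}}(x,x'))\le c$.
\end{lem}
\begin{proof}
Identify the line with $\mathbb R$ so that $x=0$ and $x'=1$. It suffices to find a zero of $h$ at which $g\le c$. If $g\le c$ on $[0,1]$, take a zero in $[0,1]$. Otherwise $g$ is strictly concave on the line and $g\le c$ outside $(0,1)$, so any zero outside $(0,1)$ will do. If there were no such zero, $h$ would be positive on $(-\infty,0]$ and negative on $[1,\infty)$, and hence affine. Then $f=g-\gamma h$ would be strictly concave and would tend to $-\infty$ on the feasible ray $[1,\infty)$. This is impossible, as $v^*$ is finite by Lemma \ref{lem:y}.
\end{proof}

\section{Main algorithm}
Algorithm \ref{alg:main} bisects on the weight $t$ in \eqref{eq:qt}. Keeping one witness at each end of the interval is an idea from the SDP solver of \cite{HK}, and steering by the sign of $h$ is classical when the combination is convex \cite{More,MS,WLK}. The witnesses may be very far from the origin. We therefore add a small term $\eta\norm x^2$, which ensures that a witness for one weight is also a witness for all nearby weights.

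\begin{algorithm}[!ht]
\caption{Solve (GTRS) to accuracy $\epsilon$}\label{alg:main}
\begin{algorithmic}[1]
\Require $f,h,\rho_A,\rho_B,\xi$ as in Assumption \ref{asmp}; $\epsilon>0$ and $0<\delta<1$
\Function{GTRS}{$f,h,\rho_A,\rho_B,\xi,\epsilon,\delta$}
\State let $\bar\epsilon=\min\{\epsilon,\phi\}$, $\sigma=\bar\epsilon/(2\kappa)$, $\eta=\sigma/(20\kappa^2)$ and $T=\lceil\log_2(12\kappa^2\phi/\eta)\rceil$
\State let $X(t)$ denote a fresh call of $\textsc{Descent}\bigl((1-t)f+th+\eta\norm{\cdot}^2,\,2\phi,\,3\kappa,\,\frac\sigma2,\,\frac\delta{T+2}\bigr)$
\State $(l,x_l)\leftarrow(0,X(0))$ and $(u,x_u)\leftarrow(1,X(1))$
\State\textbf{if} $h(x_l)\le0$ \textbf{then return} $x_l$\label{line:early}
\State\textbf{if} $h(x_u)>0$ \textbf{then return} ``failure''\label{line:fail}
\For{$i=1:T$}
\State $t\leftarrow(l+u)/2$ and $x\leftarrow X(t)$
\State\textbf{if} $h(x)>0$ \textbf{then} $(l,x_l)\leftarrow(t,x)$ \textbf{else} $(u,x_u)\leftarrow(t,x)$
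\EndFor
\State\Return $\textsc{Round}(x_l,x_u)$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{asmp} holds, and let $\epsilon>0$, $0<\delta<1$ and $\bar\epsilon=\min\{\epsilon,\phi\}$. With probability at least $1-\delta$, Algorithm \ref{alg:main} outputs a point $\tilde x$ with $h(\tilde x)\le0$ and $f(\tilde x)\le v^*+\epsilon$. Its runtime is
\begin{equation}\label{eq:time}
O\left(\frac{N\phi^2}{\sqrt{\bar\epsilon\,\xi^3}}\log\left(\frac n\delta\log\frac{\phi^2}{\bar\epsilon\xi}\right)\log\frac{\phi^2}{\bar\epsilon\xi}\right),
\end{equation}
which is within the bound \eqref{eq:JL} on the whole range $0<\epsilon<\phi/\tilde\xi$.
\end{thm}
\begin{proof}
\textit{Correctness:}\quad The matrices $(1-t)A+tB+\eta I$ have norm at most $2\phi$, so Theorem \ref{thm:descent} applies to each call, conditionally on the earlier ones. With probability at least $1-\delta$ all $T+2$ calls succeed, and we assume that they do.

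Define $q_t$ by \eqref{eq:qt} with $c=v^*+\bar\epsilon$. Since $\sigma\le\xi$, Lemma \ref{lem:y} gives $y$ with $\norm y\le3\kappa$, $h(y)\le-\sigma$ and $f(y)-c\le-\kappa\sigma\le-\sigma$. So $q_t(y)\le-\sigma$ for all $t\in[0,1]$. The function passed to \textsc{Descent} differs from $q_t+\eta(1+\norm\cdot^2)$ by a constant. Hence every computed point $x=X(t)$ satisfies
\begin{equation}\label{eq:key}
q_t(x)+\eta(1+\norm x^2)\le-\sigma+10\kappa^2\eta+\sigma/2=0.
\end{equation}
For $t=0$ this gives $f(x)<c$, so an output in line \ref{line:early} is correct. For $t=1$ it gives $h(x)<0$, so line \ref{line:fail} does not report failure.

After the loop, $h(x_l)>0\ge h(x_u)$ and $0<u-l\le\eta/(12\kappa^2\phi)$. By \eqref{eq:key}, $q_l(x_l)\le0$. By \eqref{eq:growth} and $|c|\le11\kappa^2\phi$, we have $f-c-h\le12\kappa^2\phi(1+\norm\cdot^2)$, and so \eqref{eq:key} also gives
\[
q_l(x_u)=q_u(x_u)+(u-l)\bigl(f(x_u)-c-h(x_u)\bigr)\le q_u(x_u)+\eta(1+\norm{x_u}^2)\le0.
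\]
Dividing by $1-l>0$ shows that $f+\frac l{1-l}h\le c$ at both $x_l$ and $x_u$. By Lemma \ref{lem:round}, the output satisfies $h(\tilde x)=0$ and $f(\tilde x)\le c\le v^*+\epsilon$.

\textit{Runtime:}\quad There are at most $T+2=O(\log(\kappa\phi/\bar\epsilon))$ calls of \textsc{Descent}, each of cost $O\bigl(N\kappa^{3/2}\sqrt{\phi/\bar\epsilon}\,\log(nT/\delta)\bigr)$. The remaining work is $O(NT)$. This gives \eqref{eq:time}.

Now let $\epsilon<\phi/\tilde\xi$ and $\Lambda=\max\{1,\ln(\phi/(\epsilon\tilde\xi))\}$. Then $\bar\epsilon\ge\epsilon\tilde\xi$, so $\log(\kappa\phi/\bar\epsilon)=O(\Lambda\log\kappa)$. As $\log^2\kappa=O(\sqrt\kappa)$, the two logarithmic factors in \eqref{eq:time} have product $O(\sqrt\kappa\,\Lambda\log(n\Lambda/\delta))$. Finally,
\[
\frac{\sqrt\kappa\,\phi^2}{\sqrt{\bar\epsilon\,\xi^3}}=\frac{\phi^{5/2}}{\sqrt{\bar\epsilon\,\xi^4}}\le\frac{\phi^3}{\sqrt{\epsilon\tilde\xi^5}},
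\]
so \eqref{eq:time} is within \eqref{eq:JL}.
\end{proof}

We now compare this proof with the earlier ones. The algorithm of \cite{JL} has three bisections: one for a positive definite combination, one for the objective value, and one inside the SDP solver of \cite{HK}. Its analysis draws on the S-lemma, the Lanczos bound of \cite{KW}, the minimax argument of \cite{HK} and the matrix decomposition of \cite{SZ}. The proof in \cite{WK} avoids the SDP. It needs a description of the convex hull of the epigraph, a Lanczos-based search for both ends of the interval of convex combinations, a perturbation analysis for inexact ends, Nesterov's minimax method with an implementation of its gradient mapping, and an error analysis for rounding with an inexact eigenvector. The method of \cite{WLK}, which aims at a different guarantee, uses similar tools together with conjugate gradients. The proof above rests only on Lemma \ref{lem:y}, Theorem \ref{thm:descent} and Lemma \ref{lem:round}. Each of them reduces to a calculation with quadratics in one variable, and the deepest fact used without proof is the spectral theorem.

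As for runtime, when $\epsilon,\xi\le1$ the bound \eqref{eq:time} improves on \eqref{eq:JL} by a factor of $\phi/\xi$ and one logarithm. That logarithm was already removed in \cite{WK}, whose bound involves different regularity parameters; we claim no improvement over it.

\section{Conclusion}
We have proved the linear-time theorem of Jiang and Li with one bisection, gradient descent from a random point, and one scalar quadratic equation. The simplification comes from asking, at each weight, only for a point where the combination of $f$ and $h$ is small. Such a point is easy to find whether or not the combination is convex, so the hard case needs no separate treatment. Like the original theorem, our result concerns exact arithmetic. The iterates grow exponentially along directions of negative curvature, and we have not analyzed the effect of rounding errors.

\end{document}
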